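\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\NN{\mathbb{N}}
\def\FF{\mathbb{F}}
\def\Pr{\mbox{\rm\bf Pr}}
\def\Ex{\mbox{\rm\bf E}}
\def\Ent{\mathrm{Ent}}
\def\Extr{\mathrm{Ext}}
\def\res{{\upharpoonright}}
\def\UU{\mathcal{U}}
\def\VV{\mathcal{V}}
\def\EE{\mathcal{E}}
\def\DD{\mathcal{D}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\begin{trivlist}\item[]\hspace{\parindent}%
{\em Proof.}}{$\bullet$\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]\hspace{\parindent}%
{\em #1}}{$\bullet$\end{trivlist}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Selection and Optimal-Rate Extraction of Algorithmically Random
Sequences from Collectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

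\begin{document}
\maketitle

\begin{abstract}
A collective is a binary sequence in which every infinite subsequence
chosen by a Kolmogorov-Loveland rule has limiting frequency $1/2$.
Collectives need not be algorithmically (Martin-L\"of) random. We
construct one recursive Mises-Church place selection such that the
subsequences it selects from collectives are exactly the algorithmically
random sequences. Only finitely many of the frequency conditions are
needed. If computation is allowed in place of selection, it is enough
that every nonmonotonic predictor eventually make $h(n)$ errors in $n$
guesses, for a given recursive, nondecreasing, unbounded $h$. For
$h(n)=\lceil n^{2/3}\rceil$, random bits can be extracted in polynomial
time at every rate below the effective dimension, and no higher rate is
possible. The same deterministic maps extract from infinite strong
Santha-Vazirani sources, at every rate below the entropy bound, in the
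sense that the law of the output is absolutely continuous with respect
to fair coin tossing.
\end{abstract}

\section{Introduction}

There are two classical ways of saying that an individual binary sequence
is random. The older one, due to von Mises \cite{Mises}, speaks only of
frequencies. A sequence is a {\em collective\/} for a fair coin if
\begin{enumerate}
\item the frequency of ones in its initial segments tends to $1/2$, and
\item the same is true of every infinite subsequence chosen from it by an
admissible rule.
\end{enumerate}
The newer one, due to Martin-L\"of \cite{ML}, requires the sequence to
obey every effective law of probability. We call such a sequence
{\em algorithmically random}, or simply {\em random}.

The first notion is the weaker one. This remains so when the admissible
rules are those of Kolmogorov and Loveland, which may inspect the bits
in any order, and we use the word ``collective'' in that sense from now
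on. Shen \cite{Shen} obtained nonrandom collectives by tossing coins
whose biases tend to zero slowly, and Merkle \cite{Merkle} showed that a
subsequence selected from a collective need not even be a collective.
Recently Liu and Meng \cite{LM} proved that replacing selection by
nonmonotonic betting does not close the gap either.

Kautz \cite{Kautz} studied the effect of selection on a sequence which is
already random. He showed that the selected subsequence is random, and
that for bounded rules it is independent of the bits left behind. Here
we ask whether selection can {\em produce\/} randomness and independence
from a sequence about which nothing is known except frequencies. There
is an evident obstacle. Given any sequence of fair events on disjoint
blocks of bits, Shen's method yields a collective in which the $n$th
event has a bias $\epsilon_n$, with $\epsilon_n\rightarrow 0$ but
$\sum\epsilon_n^2=\infty$. Such a bias destroys randomness, and a gambler
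can profit from it, but no limiting frequency registers it.

Our main result, Theorem \ref{selection}, is that there is nevertheless
a single recursive place selection, reading from left to right, which
selects a random subsequence from every collective. Every random sequence
is obtained in this way. The theorem uses condition (ii) for only
finitely many fixed rules, so Martin-L\"of's notion can be defined from
finitely many instances of the law of large numbers and one place
selection. There is also an independence property. For a prescribed
infinite and coinfinite recursive set $I$, such as the set of squares,
the rule can be made to select only outside $I$, and the selected
subsequence is then random relative to all the bits outside $I$.

The proof needs much less than convergence of frequencies, and this leads
to two further results. Call a sequence {\em $h$-unpredictable\/} if every
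nonmonotonic predictor errs at least $h(n)$ times in its first $n$
guesses, for all large $n$. Theorem \ref{extraction} gives, for each
recursive nondecreasing unbounded $h$, a total functional which maps
every $h$-unpredictable sequence to a random one. Theorem \ref{rate}
determines the best rate when $h(n)=\lceil n^{2/3}\rceil$: every rate
below the effective dimension is achieved in polynomial time. In
particular $(1+\epsilon)n$ bits of a collective suffice for $n$ bits of a
random sequence, for each fixed $\epsilon>0$ and all large $n$.

Theorem \ref{rate} has a consequence which does not mention randomness of
individual sequences. Consider a source in which each bit, given all the
others, takes either value with probability at least $\delta$. These are
the strong Santha-Vazirani sources, and no function of finitely many bits
is nearly unbiased on all of them \cite{SV,RVW}. We show that for each
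rational rate below the entropy of a $\delta$-biased coin, one
polynomial-time map sends every such source to a law absolutely
continuous with respect to fair coin tossing. The entire output from the
$n$th bit onward therefore tends to uniform in total variation
(Corollary \ref{tail}), at a speed which depends on the source.

The closest earlier work assumes that no nonmonotonic {\em betting\/}
strategy succeeds. Under that stronger hypothesis Merkle, Miller, Nies,
Reimann and Stephan \cite{MMNRS} showed that one half of any recursive
splitting is random, and Kjos-Hanssen and Webb \cite{KW} showed how to
choose the half uniformly. Petrovi\'c \cite{Petrovic} proved, again for
betting, that a monotonic rule which never uses the same position after
two different histories selects a random subsequence, and he deduced the
betting analogue of our characterization. We use the timing argument of
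\cite{MMNRS} and the switching argument of \cite{KW}, and our table
lookup is akin to Petrovi\'c's rules. For collectives, \cite{MMNRS} gives
effective dimension $1$; see also Bienvenu \cite{Bienvenu}. For sources of
finite length, Gavinsky and Pudl\'ak \cite{GP} used Hamming codes to
condense strong Santha-Vazirani sources to entropy rate near $1$, and
Doron, Moshkovitz, Oh and Zuckerman \cite{DMOZ} condensed
Santha-Vazirani sources to a constant entropy gap, with a map depending
on the length. The new step here is the amplification in Lemma
\ref{core}, which converts an arbitrarily faint failure of randomness in
the output into nearly error-free predictions about the input.

\section{Preliminaries}

We follow \cite{Kautz} where possible; the standard facts quoted below
are in \cite{DH}. For $A\in\{0,1\}^\infty$, $A[n]$ is the bit at position
$n$ and $A\res n=A[0..n-1]$. For $I\subseteq\NN$, $A/I$ is the
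subsequence at the positions in $I$, and $\overline I$ is the complement
of $I$. The join $A\oplus B$ interleaves $A$ and $B$. Lebesgue measure is
denoted $\Pr$. The {\em density\/} of a subset of a finite set is the
fraction of the set that it occupies. Logarithms are to base $2$. An
{\em order\/} is a recursive, nondecreasing, unbounded function from
$\NN$ to $\NN$.

Fix a universal Martin-L\"of test
$\UU^C_0\supseteq\UU^C_1\supseteq\cdots$, uniformly in the oracle $C$.
Thus $\Pr(\UU^C_k)\le 2^{-k}$, and $Z$ is {\em random relative to $C$\/}
just if $Z\notin\bigcap_k\UU^C_k$. The clopen part of $\UU_k^C$
enumerated in $s$ steps is $\UU^C_{k,s}$; it depends only on $C\res s$.
Randomness is unaffected by finite changes. We also use the following,
where $R$ is random relative to $C$.
\begin{itemize}
\item {\em Solovay's theorem.} $R$ lies in only finitely many members of
a uniform sequence of $\Sigma^C_1$-classes whose measures have finite sum.
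\item {\em Conservation.} If $\Gamma$ is a functional recursive in $C$
whose output extends each string $\sigma$ with probability at most
$2^{-|\sigma|}$, then $\Gamma(R)$ is finite or random relative to $C$.
\item {\em Van Lambalgen's theorem.} If $C$ is itself random, so is
$C\oplus R$.
\end{itemize}
Prefix-free complexity relative to $C$ is $K^C$, and the effective
dimension is $\dim^C(A)=\liminf_n K^C(A\res n)/n$. We omit $C$ when it is
recursive.

\begin{definition}\rm
A {\em Kolmogorov-Loveland rule\/} reads the bits of $A$ one at a time.
Partial recursive functions of the bits read so far determine which
unread position comes next and, before that bit is seen, whether it is
to be {\em selected}. The rule is a {\em Mises-Church place selection\/}
if it is total and reads the positions in their natural order. $A$ is
{\em stable\/} for a rule if the sequence of selected bits is finite or
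has limiting frequency $1/2$. $A$ is a {\em collective\/} if it is stable
for every Kolmogorov-Loveland rule.
\end{definition}

By conservation, random sequences are collectives. It will be convenient
to work with guesses instead of selections.

\begin{definition}\rm
A {\em predictor\/} reads $A$ in the same manner, possibly with the help
of an oracle. Before reading a bit it either passes or guesses the value.
For an order $h$, the predictor {\em $h$-wins\/} on $A$ if it guesses
infinitely often and, for infinitely many $n$, fewer than $h(n)$ of its
first $n$ guesses are wrong. $A$ is {\em $h$-unpredictable relative to
$C$\/} if no predictor with oracle $C$ $h$-wins on $A$. We write
$h_0(n)=\lceil n^{2/3}\rceil$, and {\em unpredictable\/} means
$h_0$-unpredictable.
\end{definition}

A predictor determines two rules: for $b=0,1$, select the bits which are
guessed to be $b$.

\begin{lemma}\label{tworules}
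If a predictor $h_0$-wins on $A$, then for some $b$ the corresponding rule
selects an infinite subsequence in which the frequency of $b$ has upper
limit $1$. In particular, collectives are unpredictable.
\end{lemma}

\begin{proof}
For some $b$ and infinitely many $n$, at least half of the first $n$
guesses are $b$ and fewer than $h_0(n)$ are wrong. At these times the
frequency of $b$ among the selected bits is at least $1-2h_0(n)/n$.
\end{proof}

We will use the following simulation without comment. If $I$ and $J$ are
disjoint recursive sets, a predictor for $A/I$ with oracle
$C\oplus(A/J)$ can be regarded as a predictor for $A$ with oracle $C$,
making the same guesses. It passes on the positions of $J$, reading each
one when it is first needed.

\section{Prediction and Small Sets}

Throughout this section and the next, $h$ is a fixed order. We prove two
substitutes for the Borel-Cantelli lemma. In the first the small sets may
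depend on the past, and in the second on a finite part of the future. By
a {\em procedure\/} we mean an oracle program. Finite sets are always
output explicitly, and assertions about a procedure concern those oracles
for which it is total and satisfies the stated bounds.

The idea of the first lemma is that a predictor can ask arbitrary parity
questions about the syndrome of a string in a Hamming code, and can guess
at the answers.

\begin{lemma}\label{forward}
Let $d_1,d_2,\ldots$ be a recursive sequence of positive integers. There
is a total recursive functional taking a sequence $T$ to strings
$\tau_j\in\{0,1\}^{d_j}$, $j\ge1$, with the following property. Suppose
that a procedure with oracle $C$ computes, from $j$ and any values of
$\tau_1,\ldots,\tau_{j-1}$, a set $B_j\subseteq\{0,1\}^{d_j}$ of density
at most $2^{-j}$. Then a predictor depending only on the procedure
$h$-wins, with oracle $C$, on every $T$ such that $\tau_j\in B_j$ for
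infinitely many $j$.
\end{lemma}

\begin{proof}
Choose a recursive sequence $1=J_0<J_1<\cdots$ with $J_1\ge8$ and
$h(J_m-7)>m+1$ for $m\ge1$. Let $k_m$ be the sum of the $d_j$ for
$J_m\le j<J_{m+1}$. Cut $T$ into consecutive segments, segment $m$ having
length $2^{k_m}$, and label the positions of that segment by the vectors
of $\FF_2^{k_m}$. The {\em syndrome\/} of the segment is the sum of the
labels of the positions holding a one. Cutting the syndrome into pieces
of lengths $d_j$ defines $\tau_j$ for $J_m\le j<J_{m+1}$.

The predictor treats the segments in order. On reaching segment $m$ it
knows $\tau_j$ for $j<J_m$. It can therefore compute the set $B$ of
possible syndromes for which $\tau_j\in B_j$ for some $j$ with
$J_m\le j<J_{m+1}$. This set has density at most $2^{1-J_m}$.

Let $\tau$ be the actual syndrome. The predictor keeps the unread
positions of the segment equal to a subspace $V$. If $c$ is the sum of
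the labels of the ones already read, then $\tau\in c+V$. To {\em ask\/} a
nonzero linear functional $\chi$ on $V$ is to read the positions $v\in V$
with $\chi(v)=1$. This replaces $V$ by $\ker\chi$, and the parity of the
bits read is $\chi(\tau-c)$. A guess at this parity can be made as a
guess at the last of these bits. Put $L=B\cap(c+V)$.

{\bf Phase 1.} While $|L|\ge2$, ask, without guessing, a functional such
that
\[
\Bigl|\sum_{b\in L}(-1)^{\chi(b-c)}\Bigr|\le\sqrt{|L|}.
\]
One exists, since by Parseval's identity the mean of the square of this
sum over nonzero $\chi$ is $|L|(|V|-|L|)/(|V|-1)\le|L|$. The new $L$ has
at most $(|L|+\sqrt{|L|})/2$ elements. Thus $y=\sqrt{|L|}$ is replaced by
some $y'\le(y+\frac12)/\sqrt2$. With $\gamma=(1+\sqrt2)/2$ this reads
$y'-\gamma\le(y-\gamma)/\sqrt2$. Since $y-\gamma>1/5$ whenever $|L|\ge2$,
the phase lasts at most $\log|B|+6$ steps if $B$ is nonempty.

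{\bf Phase 2.} If now $L=\{b\}$, ask arbitrary nonzero functionals,
guessing each time that the answer is $\chi(b-c)$, until a guess is wrong
or $V=\{0\}$. Finally read the rest of the segment without guessing.

At most one guess in each segment is wrong. If $m\ge1$ and $\tau\in B$,
then Phase 2 begins with $L=\{\tau\}$ and
\[
\dim V\ge k_m-\log|B|-6\ge J_m-7.
\]
By the end of the segment the predictor has then made $n\ge J_m-7$
guesses, of which at most $m+1<h(n)$ are wrong. By hypothesis this
happens for infinitely many $m$.
\end{proof}

From now on let $\ell_j=2^{j+4}$, and regard a sequence $X$ as a
concatenation of blocks $x_1,x_2,\ldots$ with $|x_j|=\ell_j$. In the next
lemma a second sequence $W$ tells the predictor which bit of each block
to guess.

\begin{lemma}\label{backward}
Suppose that a procedure with oracle $C$ computes a sequence
$s_0<s_1<\cdots$ and, for $s_k<j\le s_{k+1}$, computes from $j$ and
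$x_{j+1},\ldots,x_{s_{k+1}}$ a set $L_j$ of at most seven strings of
length $\ell_j$. There are two predictors, depending only on the
procedure, such that if $x_j\in L_j$ for infinitely many $j$, then for
every $W$ one of them $h$-wins on $X\oplus W$ with oracle $C$.
\end{lemma}

\begin{proof}
Apply the functional of Lemma \ref{forward} to $W$, with $d_j=j+4$, and
interpret the $j$th string it produces as a position $i_j$ in the block
$x_j$. Let $B_j$ be the set of positions at which changing one bit of
$x_j$ gives a member of $L_j$, with $B_j=\emptyset$ for $j\le s_0$. This
set is computable from $C\oplus X$ and has density at most
$7/\ell_j<2^{-j}$. Our first predictor is the one given by Lemma
\ref{forward}. If it does not $h$-win, then $i_j\notin B_j$ for all large
$j$.

The second predictor works on $X$ with oracle $C\oplus W$. It treats the
intervals $(s_k,s_{k+1}]$ in increasing order, but the blocks within each
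interval in decreasing order. On reaching $x_j$ it can compute $L_j$. It
reads all of $x_j$ except position $i_j$. If exactly one of the two
completions lies in $L_j$ it guesses accordingly, and otherwise it
passes.

When $i_j\notin B_j$ the false completion is not in $L_j$. The predictor
then guesses just if $x_j\in L_j$, and the guess is correct. So if the
first predictor does not $h$-win, the second makes infinitely many
guesses and finitely many errors.
\end{proof}

\section{Randomness from Unpredictability}

We now define the basic functional $\Psi$. Split the input $A$ into three
sequences $T$, $X$, $W$ according to the residue of the position modulo
$3$. Let
\[
P_j=\{0,1\}^{\ell_1}\times\cdots\times\{0,1\}^{\ell_j},
\]
with $P_0$ a single point. Apply the functional of Lemma \ref{forward} to
$T$ with $d_j=|P_j|$, and regard $\tau_j$ as a table
$\tau_j:P_j\rightarrow\{0,1\}$. The blocks of $X$ serve as addresses:
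\[
\Psi(A)=z_1z_2\cdots,\qquad z_j=\tau_j(x_1,\ldots,x_j).
\]
The sequence $W$ is used only by the predictors.

We first consider a restricted kind of test, which amounts to Schnorr's.
An {\em explicit test\/} relative to $C$ is a sequence of clopen classes
$\VV_i$ with $\Pr(\VV_i)\le2^{-i}$, each computed from $C$ as a finite
union of intervals. A sequence {\em fails\/} the test if it lies in
infinitely many $\VV_i$.

\begin{lemma}\label{core}
For each procedure there are six predictors with the following property.
If the procedure computes an explicit test with oracle $C$, and $\Psi(A)$
fails this test, then one of the six $h$-wins on $A$ with oracle $C$.
\end{lemma}

Informally, the reason is this. The actual address picks out one string
of table entries, which is assumed to be atypical. Vary the first address
block. If few of the resulting strings are atypical, the block lies on a
short list and can be predicted. If many are, then together they form a
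far more atypical object, since they occupy disjoint table entries. We
pass to this object and vary the next block. The process must stop, and
when it does, either an address or a table has been predicted.

\begin{proofof}{Proof of Lemma \ref{core}.}
We first move the test onto disjoint intervals, by a decomposition due to
Bartoszy\'nski \cite{Bart}. Let $g(s)=2^{-2\ell_{s+1}}/|P_s|$ and
$n_0=0$. Given $n_k$, choose $i_k$, greater than all earlier choices,
with $2^{n_k+1-i_k}\le g(n_k)$. Then choose $n_{k+1}>n_k$ so that
membership in each $\VV_i$ with $i<i_k$ depends only on
$z_1\cdots z_{n_{k+1}}$. Let $H_k$ be the set of restrictions to
$(n_k,n_{k+2}]$ of the members of $\bigcup_{i_k\le i<i_{k+1}}\VV_i$. This
union has measure at most $2^{1-i_k}$ and depends on the first $n_{k+2}$
bits, so $H_k$ has density at most $g(n_k)$.

The restriction of $\Psi(A)$ lies in $H_k$ for infinitely many $k$ of one
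parity. For each parity the intervals $(n_k,n_{k+2}]$ are consecutive and
disjoint. We give three predictors for each parity. Fix the parity,
consider one of its intervals $(s,N]$, and let $H\subseteq\{0,1\}^{(s,N]}$
be the corresponding set.

For $s\le j\le N$, a {\em $j$-matrix\/} is an element of
$\{0,1\}^{P_j\times(j,N]}$. There is exactly one $N$-matrix. The actual
$j$-matrix is
\[
M_j(u,n)=\tau_n(u,x_{j+1},\ldots,x_n)\qquad(u\in P_j,\ j<n\le N).
\]
For $j>s$, a pair $(\tau,M)$ consisting of a table on $P_j$ and a
$j$-matrix may be viewed as an element of $\{0,1\}^{P_j\times[j,N]}$,
with $\tau$ as column $j$. For $a\in\{0,1\}^{\ell_j}$, its {\em slice at
$a$\/} is the $(j-1)$-matrix formed by the rows $(u,a)$, $u\in P_{j-1}$.
Different slices occupy disjoint entries, and
\begin{equation}\label{slice}
\mbox{$M_{j-1}$ is the slice of $(\tau_j,M_j)$ at $x_j$.}
\end{equation}

We define sets $\EE_j$ of $j$-matrices, depending only on $H$ and
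$\tau_{s+1},\ldots,\tau_j$, such that
\begin{equation}\label{small}
\mbox{$\EE_j$ has density at most $2^{-2\ell_{j+1}}$.}
\end{equation}
Let $\EE_s$ consist of the $s$-matrices having some row in $H$. Its
density is at most $|P_s|\,g(s)$, as required. Given $\EE_{j-1}$, let
$\DD_j$ be the set of pairs $(\tau,M)$ having at least eight slices in
$\EE_{j-1}$. The slices of a uniformly chosen pair are uniform and
independent, so $\DD_j$ has density at most
\[
\bigl(2^{\ell_j}\cdot2^{-2\ell_j}\bigr)^8=2^{-4\ell_{j+1}}.
\]
Let $B_j$ be the set of tables $\tau$ for which
$\{M:(\tau,M)\in\DD_j\}$ has density greater than $2^{-2\ell_{j+1}}$. By
Markov's inequality $B_j$ has density at most
$2^{-2\ell_{j+1}}\le2^{-j}$. Put
\[
\EE_j=\left\{\begin{array}{ll}
\{M:(\tau_j,M)\in\DD_j\}&\mbox{if $\tau_j\notin B_j$,}\\
\emptyset&\mbox{otherwise.}
\end{array}\right.
\]
Then (\ref{small}) holds. Finally, if $(\tau_j,M_j)\notin\DD_j$, let
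$L_j$ be the set of $a$ at which the slice of $(\tau_j,M_j)$ lies in
$\EE_{j-1}$. Otherwise let $L_j=\emptyset$. In either case $|L_j|\le7$.

\begin{claim}\label{dichotomy}
If $z_{s+1}\cdots z_N\in H$, then for some $j\in(s,N]$ either
$\tau_j\in B_j$ or $x_j\in L_j$.
\end{claim}

Suppose not. Row $(x_1,\ldots,x_s)$ of $M_s$ is $z_{s+1}\cdots z_N$, so
$M_s\in\EE_s$. Assume $M_{j-1}\in\EE_{j-1}$. By (\ref{slice}), and since
$x_j\notin L_j$, we must have $(\tau_j,M_j)\in\DD_j$. Since
$\tau_j\notin B_j$, it follows that $M_j\in\EE_j$. By induction
$M_N\in\EE_N$. But by (\ref{small}), $\EE_N$ is a proper subset of a set
with one element. This proves the claim.

Carry out the construction on every interval of the chosen parity, and
let $B_j$ be empty for $j$ preceding the first interval. The set $B_j$ is
computed from $C$ and the earlier tables, whatever their values, so Lemma
\ref{forward} gives one predictor. The set $L_j$ is computed from
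$C\oplus T$ and $x_{j+1},\ldots,x_N$, so Lemma \ref{backward} gives two
more. For the correct parity, Claim \ref{dichotomy} shows that
$\tau_j\in B_j$ infinitely often or $x_j\in L_j$ infinitely often. Hence
one of the three $h$-wins.
\end{proofof}

To pass to Martin-L\"of tests we let each half of the input supply a time
bound for the other, as in \cite{MMNRS}.

\begin{lemma}\label{halves}
There are twelve predictors such that, if none of them $h$-wins on
$A=A^0\oplus A^1$ with oracle $C$, then at least one of $\Psi(A^0)$ and
$\Psi(A^1)$ is random relative to $C$.
\end{lemma}

\begin{proof}
Suppose that neither is random relative to $C$. For $e=0,1$ let $f_e(k)$
be the least $s$ with $\Psi(A^e)\in\UU^C_{k,s}$. Then $f_e$ is total, and
the classes $\VV_k=\UU^C_{k,f_e(k)}$ form an explicit test, computed from
$C\oplus A^e$ by a fixed procedure. For some $e$ we have
$f_e(k)\ge f_{1-e}(k)$ infinitely often, and then $\Psi(A^{1-e})$ fails
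this test. Lemma \ref{core} supplies six predictors for each $e$.
\end{proof}

The choice between finitely many candidates can be made effectively.

\begin{lemma}[Kjos-Hanssen and Webb \cite{KW}]\label{merge}
For each $k$ there is a total functional which computes $Z\res n$, in time
polynomial in $n$, from the first $n$ bits of $Z_0,\ldots,Z_{k-1}$ and
$C$, and has the following property. If some $Z_i$ is random relative to
$C$, then $Z$ differs finitely from one which is.
\end{lemma}

\begin{proof}
Keep a counter $c$, initially $0$. At step $n$ output $Z_{c\bmod k}[n]$.
Then increase $c$ by one if $n$ steps of the enumeration of $\UU^C_c$
produce a prefix of $Z_{c\bmod k}\res n$. If $Z_i\notin\UU^C_{c_0}$, the
counter cannot pass a value $c\ge c_0$ congruent to $i$. At its final
value $Z_{c\bmod k}\notin\UU_c^C$.
\end{proof}

Applying Lemma \ref{merge} to the two sequences of Lemma \ref{halves}, we
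obtain the following.

\begin{theorem}\label{extraction}
For every order $h$ there are a total recursive functional $\Theta$, a
recursive function $u$, and twelve predictors such that for all $A$ and
$C$:
\begin{enumerate}
\item $\Theta^C(A)\res n$ is computed from $A\res u(n)$ and $C\res n$;
\item if none of the twelve $h$-wins on $A$ with oracle $C$, and in
particular if $A$ is $h$-unpredictable relative to $C$, then
$\Theta^C(A)$ is random relative to $C$.
\end{enumerate}
\end{theorem}

The recursive bound on the errors cannot be dropped. A $1$-generic
sequence computes no random sequence \cite{DH}, yet every predictor which
guesses infinitely often on it errs infinitely often. (If there were only
$k$ errors, changing a late guessed bit would show that strings forcing
$k+1$ errors are dense along the sequence.) Nor would it suffice to
assume stability for Mises-Church place selections. Every high degree
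contains a sequence stable for all of them \cite{NST}, and a high
incomplete r.e.\ degree computes no random sequence \cite{DH}.

\section{Randomness and place selections}

The output of $\Theta$ consists of parities of input bits. To obtain a
true subsequence we use that output as a supply of coin tosses, with
which to sample another part of the input. Sampling blindly would
reproduce any slowly vanishing bias. The rule therefore makes repeated
attempts, and it abandons an attempt if the bits preceding the sampled
position are too unbalanced.

\begin{theorem}\label{selection}
Let $I$ be an infinite and coinfinite recursive set. There are a
Mises-Church place selection $G$, selecting only outside $I$, and a
finite set $\mathcal F$ of Kolmogorov-Loveland rules, such that:
\begin{enumerate}
\item if $A$ is stable for every rule in $\mathcal F$, then the
subsequence $G(A)$ selected by $G$ is infinite and is random relative to
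$A/\overline I$;
\item every random sequence is $G(A)$ for some random $A$.
\end{enumerate}
Consequently a sequence is random if and only if it is $G(A)$ for some
collective $A$.
\end{theorem}

\begin{proof}
Let $C=A/\overline I$ and $R=\Theta^C(A/I)$, where $\Theta$ is given by
Theorem \ref{extraction} for $h_0$. Regard the twelve predictors as
predictors for $A$, and put their twenty-four associated rules into
$\mathcal F$. If $A$ is stable for these, then $R$ is random relative to
$C$, by Lemma \ref{tworules}.

{\bf Construction of $G$.} For $t=1,2,\ldots$ let $b_t=2^{t^2}$. Attempt
$t$ is allotted the next $t^2+1$ bits of $R$. These are read as a number
$p_t<b_t$ and a spare bit, which $G$ does not use. Choose recursively
finite sets $Q_1,Q_2,\ldots\subseteq\overline I$ with $|Q_t|=b_t$, such
that $Q_t$ lies beyond $Q_{t-1}$ and beyond all positions of $A$ needed
to compute $p_1,\ldots,p_t$. This is possible by Theorem
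\ref{extraction}(i). Let $Y=A/\bigcup_tQ_t$, and put the rule which
selects $Y$ into $\mathcal F$ as its last member.

Suppose that $n$ bits have been selected before attempt $t$. Number the
positions of $Q_t$ from $0$, and let $\beta(i)$ be the number of ones
minus the number of zeros in the first $i$ of them. Call $i<b_t$
{\em open\/} if
\[
|\beta(i')|\le2^{-n}i'+2^{-t}b_t\qquad\mbox{for all $i'\le i$.}
\]
In attempt $t$, $G$ selects position $p_t$ of $Q_t$ if it is open, and
otherwise selects nothing. The decision depends only on earlier bits of
$A$, so $G$ is a Mises-Church place selection.

Assume that $A$ is stable for $\mathcal F$, and put $Z=G(A)$.

\begin{claim}
$Z$ is infinite.
\end{claim}

Suppose that $n$ never changes after some attempt. Let $S(k)$ be the
number of ones minus the number of zeros in $Y\res k$. Then
$|S(k)|\le2^{-n}k$ for all large $k$. Let $a_t=\sum_{t'<t}b_{t'}$, so
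that $a_t\le2^{2-2t}b_t$. For large $t$ and all $i<b_t$,
\[
|\beta(i)|\le|S(a_t+i)|+|S(a_t)|\le2^{-n}i+2a_t\le2^{-n}i+2^{-t}b_t.
\]
So every position is open and attempt $t$ selects a bit, a contradiction.

\begin{claim}
$Z$ is random relative to $C$.
\end{claim}

Fix $C$, and hence $Y$, and regard the attempts as a process driven by an
arbitrary sequence of fair coin tosses in place of $R$. The open
positions of attempt $t$ form an interval $[0,m)$ with $m\ge1$, and
\begin{equation}\label{surplus}
|\beta(m)|\le|\beta(m-1)|+1\le2^{-n}m+2^{1-t}b_t.
\end{equation}
Call the first $|\beta(m)|$ open positions holding the majority symbol
{\em surplus}. The remaining open positions hold equally many zeros and
ones. Define $Z'$ like $Z$, except that when a surplus position is
selected the spare bit is output instead. Given the earlier attempts,
attempt $t$ appends $0$ and $1$ to $Z'$ with equal probability. So $Z'$
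extends a given string $\sigma$ with probability at most $2^{-|\sigma|}$.
By conservation, the $Z'$ produced by the actual $R$ is random relative
to $C$.

The event that attempt $t$ selects a surplus position is clopen,
uniformly in $C$. By (\ref{surplus}), its probability given the earlier
attempts is at most $2^{-n}m/b_t+2^{1-t}$, and $m/b_t$ is the conditional
probability that the attempt selects a bit. For each value of $n$ at most
one attempt does so. The probabilities of these events therefore sum to
at most
\[
\sum_{n\ge0}2^{-n}+\sum_{t\ge1}2^{1-t}=4.
\]
By Solovay's theorem only finitely many of them occur for $R$. Thus $Z$
differs finitely from $Z'$. This proves the claim, and with it (i).

For (ii), let $Z$ be random and choose $Z^*$ random relative to $Z$. Then
$Z\oplus Z^*$ is random. Build $A$ from left to right, taking $A[k]$ to be
the next unused bit of $Z$ if $G$ selects position $k$, and the next
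unused bit of $Z^*$ otherwise. The map from $Z\oplus Z^*$ to $A$ is
recursive and preserves measure, so $A$ is random. In particular $A$ is a
collective. By (i), $G(A)$ is infinite, and hence it is all of $Z$.
\end{proof}

A place selection with property (i) must sometimes select sparsely. Toss
independent coins with $\mbox{Prob}(A[k]=1)=\frac12+1/\log(k+16)$. By the
martingale law of large numbers $A$ is almost surely a collective. But
almost surely, a place selection which takes a set of positions of
positive lower density has an excess of ones of order at least $n/\log n$
in its first $n$ bits. This is impossible in a random sequence. To obtain
a positive rate we must return to general functionals.

\section{The Rate of Extraction}

Let $0<\delta\le1/2$. A {\em $\delta$-source\/} is a probability measure
$\nu$ on $\{0,1\}^\infty$ under which, for every $k$, the conditional
probability that $A[k]=1$ given all the other bits lies almost surely in
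$[\delta,1-\delta]$. No effectiveness is assumed of $\nu$. Let
$\Ent(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$. A functional
has {\em use\/} $u$ if it computes its first $n$ output bits from the
first $u(n)$ input bits.

\begin{theorem}\label{rate}
For every rational $r\in(0,1)$ there is a total functional $\Phi_r$, with
use $(1+o(1))n/r$ and running time polynomial in $n$, such that:
\begin{enumerate}
\item $\Phi_r(A)$ is random whenever $A$ is unpredictable and $\dim(A)>r$;
\item if $A$ is drawn from a $\delta$-source with $\Ent(\delta)>r$, then
the law of $\Phi_r(A)$ is absolutely continuous with respect to $\Pr$.
\end{enumerate}
\end{theorem}

Neither bound can be exceeded. If a recursive functional with use
$(1+o(1))n/r$ maps $A$ to a random sequence, then $K(A\res m)\ge rm-o(m)$,
so $\dim(A)\ge r$. Independent tosses of a coin with bias $\delta$ form a
$\delta$-source whose samples almost surely have dimension at most
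$\Ent(\delta)$. Since collectives have dimension $1$ \cite{MMNRS}, part
(i) applies to all of them for every $r<1$. Part (ii) has the following
more concrete form.

\begin{corollary}\label{tail}
Let $Z=\Phi_r(A)$, where $A$ is drawn from a $\delta$-source with
$\Ent(\delta)>r$. The total variation distance between $\Pr$ and the law
of the infinite sequence $Z[n]Z[n+1]\cdots$ tends to $0$ as
$n\rightarrow\infty$.
\end{corollary}

\begin{proof}
Let $g$ be the density of the law of $Z$. The density of the law of the
tail is the conditional expectation of $g$, under $\Pr$, given the bits
from position $n$ on. This tends to $1$ in $L^1$, by reverse martingale
convergence and the zero-one law.
\end{proof}

For $\delta<1/2$ the convergence cannot be uniform over sources. Any one
output bit can be biased by reweighting $\Pr$ by a constant factor on the
event that the bit takes its likelier value \cite{RVW}.

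To prove Theorem \ref{rate} we use the very slow output of $\Psi$ as the
seed of an ordinary extractor, use the result as a new seed, and so on.
We first isolate three facts that will be needed.

\begin{lemma}\label{sources}
Let $\nu$ be a $\delta$-source and $C$ an oracle.
\begin{enumerate}
\item For infinite $I$, the law of $A/I$ is a $\delta$-source, and so is
its conditional law given almost any value of $A/\overline I$.
\item $\nu$-almost every $A$ is unpredictable relative to $C$.
\item $\nu$-almost every $A$ has $\dim^C(A)\ge\Ent(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Being a $\delta$-source amounts to the countably many inequalities
$\nu(E\cap\{A[k]=b\})\ge\delta\nu(E)$, where $E$ specifies finitely many
bits other than the $k$th. These pass to the marginal law, and to almost
every conditional law, which gives (i). They also show that each guess of
a predictor is wrong with probability at least $\delta$, given the bits
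read so far. There are countably many predictors, so (ii) follows from
the martingale law of large numbers.

For (iii), the increments of $-\log\nu(A\res n)$ are bounded and have
conditional expectation at least $\Ent(\delta)$. So almost surely
$\liminf_n-\frac1n\log\nu(A\res n)\ge\Ent(\delta)$. By Kraft's inequality
the strings $\sigma$ of length $n$ with
$K^C(\sigma)<-\log\nu(\sigma)-2\log n$ have total $\nu$-measure at most
$n^{-2}$. Now apply the Borel-Cantelli lemma.
\end{proof}

\begin{lemma}\label{complex}
If $X^0\oplus X^1$ is unpredictable relative to $C$, then for some $e$ we
have $K^C(X^e\res2^j)\ge2^{j/2}$ for all large $j$.
\end{lemma}

\begin{proof}
Suppose not. Let $f_e(k)$ be the least $s$ such that, for some
$j\in[k,s]$, a $C$-program of length less than $2^{j/2}$ outputs
$X^e\res2^j$ within $s$ steps. Then $f_e$ is total, nondecreasing, and
recursive in $C\oplus X^e$. By symmetry assume that $f_0(k)\ge f_1(k)$
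infinitely often. Let $L_j$ be the set of strings of length $2^j$ output
by such programs within $f_0(j)$ steps. Then $X^1\res2^j\in L_j$ for
infinitely many $j$.

With oracle $C\oplus X^0$, read $X^1$ in order and use the halving
algorithm \cite{BF}. That is, at the positions in $[2^{j-1},2^j)$, guess
by majority vote of the members of $L_j$ consistent with the bits already
read, passing if there are none. Each error at least halves their number,
so there are at most $2^{j/2}+2$ errors in this interval, and
$O(2^{j/2})$ errors below $2^j$. If $X^1\res2^j\in L_j$, at least
$2^{j-1}$ guesses have been made by then. So this predictor $h_0$-wins.
\end{proof}

We use the following theorem of Guruswami, Umans and Vadhan \cite{GUV}.
For $n\ge2m$ and $\epsilon>0$ there is a function
$\Extr:\{0,1\}^n\times\{0,1\}^d\rightarrow\{0,1\}^m$, with
$d=O(\log(n/\epsilon))$, computable uniformly in time polynomial in $n$
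and $\log(1/\epsilon)$, such that the following holds. If $x$ is uniform
on a set of at least $2^{2m}$ strings and $y$ is uniform and independent
of $x$, then $\Extr(x,y)$ is within $\epsilon$ of uniform in total
variation. It follows, as in \cite{Zuckerman}, that for any
$f:\{0,1\}^m\rightarrow[0,1]$ with mean at most $q$,
\begin{equation}\label{sampler}
\mbox{fewer than $2^{2m}$ strings $x$ have }
\Ex_y f(\Extr(x,y))>q+\epsilon.
\end{equation}

Let $n_j$ and $m_j$, $j\ge1$, be recursive sequences of positive integers
with $2m_j\le n_j$ for all large $j$. Put $N_j=m_1+\cdots+m_j$ and
$\epsilon_j=(j+1)^{-2}$. Let $\Extr_j$ be the function above for
$n_j,m_j,\epsilon_j$, or a constant function when $2m_j>n_j$. Cut a
sequence $R$ into seeds $y_1,y_2,\ldots$ of the appropriate lengths, and
define
\[
\Extr(X,R)=\Extr_1(X\res n_1,y_1)\,\Extr_2(X\res n_2,y_2)\cdots.
\]

\begin{lemma}\label{seeded}
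If $K^C(X\res n_j)\ge N_j+m_j+j$ for all large $j$, and $R$ is random
relative to $C\oplus X$, then $\Extr(X,R)$ is random relative to $C$.
\end{lemma}

\begin{proof}
For a string $z$, let $f_i(z)$ be the conditional measure of
$\UU^C_{N_i+i}$ in the interval of sequences extending $z$. Let
$f_{i,t}(z)$ be the same quantity after $t$ steps of the enumeration. For
$j$ with $2m_j\le n_j$, call $x\in\{0,1\}^{n_j}$ {\em bad\/} if there are
$i<j$, a string $z$ of length $N_{j-1}$, a multiple $q\in[0,1]$ of
$\epsilon_j$, and a stage $t$, such that
\[
f_{i,t}(z)\le q\quad\mbox{and}\quad
\Ex_y f_{i,t}(z\,\Extr_j(x,y))>q+\epsilon_j.
\]
Fix $i$, $z$ and $q$. The stages satisfying the first inequality form an
initial segment. The set of $x$ satisfying the second grows with $t$, and
by (\ref{sampler}) it has fewer than $2^{2m_j}$ elements at each of these
stages. Hence there are at most $O(j^3)\,2^{N_j+m_j}$ bad strings. They
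are r.e.\ in $C$ uniformly in $j$, so each has complexity at most
$N_j+m_j+O(\log j)$.

Thus $X\res n_j$ is not bad when $j$ is large. Taking the least
$q\ge f_i(z)$, we obtain for such $j$, for all $i<j$, and for all $z$ of
length $N_{j-1}$,
\begin{equation}\label{drift}
\Ex_y f_i(z\,\Extr_j(X\res n_j,y))\le f_i(z)+2\epsilon_j.
\end{equation}
Now let $Z=\Extr(X,R')$ for a uniformly distributed $R'$, and let $i$ be
large. We have $f_i(Z\res N_i)\le2^{-i}$ always. By (\ref{drift}), for
every $j\ge i$,
\[
\Ex f_i(Z\res N_j)\le2^{-i}+2\sum_{j'>i}\epsilon_{j'}\le3/i.
\]
If $Z\in\UU^C_{N_i+i}$, then $f_i(Z\res N_j)=1$ for all large $j$. By
Fatou's lemma this happens with probability at most $3/i$. The classes
$\{R':\Extr(X,R')\in\UU^C_{N_i+i}\}$ are uniformly
$\Sigma_1^{C\oplus X}$, so a recursive subsequence of them is a
Martin-L\"of test relative to $C\oplus X$. As $R$ avoids one of them,
$\Extr(X,R)$ passes the universal test relative to $C$.
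\end{proof}

\begin{proofof}{Proof of Theorem \ref{rate}.}
Call a finite list of total functionals $\Gamma_1,\ldots,\Gamma_k$ a
{\em family with use $u$\/} if each has use $u$, runs in time polynomial
in $u(n)$, and the following hold for every oracle $C$:
\begin{description}
\item[(a)] if $A$ is unpredictable relative to $C$, then some
$\Gamma_i(A)$ is random relative to $C$;
\item[(b)] if $A$ is drawn from a $\delta$-source, for any $\delta>0$,
then almost surely every $\Gamma_i(A)$ is random relative to $C$.
\end{description}
We take $u$ to be nondecreasing. Write $\exp_0(n)=n$ and
$\exp_{k+1}(n)=2^{\exp_k(n)}$.

Note that every null class is contained in the class of sequences failing
some explicit test relative to some oracle. To see this, take a sequence
of intervals of total measure at most $1$ which covers each point of the
class infinitely often. Group the intervals into consecutive finite
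batches, the $i$th of measure at most $2^{-i}$, and let the oracle code
the batches. The members of the null class are in particular nonrandom
relative to that oracle.

\begin{claim}\label{base}
There is a family with use $\exp_3(O(n))$.
\end{claim}

Take $\Psi(A^0)$ and $\Psi(A^1)$, where $A=A^0\oplus A^1$ and $h=h_0$.
Lemma \ref{halves} gives (a). The sequences which are not random relative
to $C$ form a null class, so they fail an explicit test relative to some
oracle $D$. By Lemma \ref{sources}, $A^0$ and $A^1$ are almost surely
unpredictable relative to $D$, and Lemma \ref{core} gives (b). In Lemma
\ref{forward} we may take $J_m=(m+2)^2+7$ for $m\ge1$. The segments needed
for $\tau_1,\ldots,\tau_n$ then involve only tables $\tau_j$ with
$j=O(n)$. Since $|P_j|\le\exp_2(j+5)$, they have total length
$\exp_3(O(n))$, and the running time is polynomial in this bound.

\begin{claim}\label{speedup}
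From a family with use $u$ we obtain a family with use
$O(n^3+u(O(\log^2n)))$.
\end{claim}

Split $A$ into $X^0$, $X^1$, $A^*$ by residues modulo $3$. Take $n_j=2^j$
and $m_j=2^{\lfloor j/3\rfloor}$, and let the new family consist of the
functionals $\Extr(X^e,\Gamma_i(A^*))$. The first $n$ output bits require
only $j\le3\log n+O(1)$. They therefore use $O(n^3)$ bits of $X^e$ and
$O(\log^2n)$ bits of seed, which gives the bounds on use and time. Also
$N_j+m_j+j\le2^{j/2}$ for large $j$.

For (a), some $X^e$ satisfies the conclusion of Lemma \ref{complex}.
Since $A^*$ is unpredictable relative to $C\oplus X^0\oplus X^1$, some
$\Gamma_i(A^*)$ is random relative to that oracle, and Lemma \ref{seeded}
applies. For (b), Lemma \ref{sources} shows that both $X^e$ almost surely
have positive dimension relative to $C$, and that the law of $A^*$ given
$X^0\oplus X^1$ is almost surely a $\delta$-source. So almost surely all
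the $\Gamma_i(A^*)$ are random relative to $C\oplus X^0\oplus X^1$, and
Lemma \ref{seeded} applies again. This proves the claim.

For $k\ge1$, two applications of Claim \ref{speedup} reduce use
$\exp_k(O(n))$ to
\[
O\bigl(n^3+\exp_k(O((\log\log n)^2))\bigr)\le O(n^3+\exp_{k-1}(n)).
\]
Starting from Claim \ref{base}, six applications therefore give a family
$\Gamma_1,\ldots,\Gamma_k$ with use $O(n^3)$.

We can now define $\Phi_r$. Write $r=a/b$. Let $I$ be the set of squares
and $X=A/\overline I$. Let $R$ be obtained from the sequences
$\Gamma_i(A/I)$ by Lemma \ref{merge}, with oracle $X$. Put
\[
n_j=bj^8,\qquad m_j=a(j^8-(j-1)^8),\qquad\Phi_r(A)=\Extr(X,R).
\]
Then $N_j=rn_j$ and $m_j=o(n_j)$. The first $j$ seeds have total length
$O(j\log j)$. They are computed from $O((j\log j)^3)$ bits of $A/I$ and
$O(j\log j)$ bits of $X$, all lying below position
$O((j\log j)^6)=o(n_j)$. The string $X\res n_j$ lies below position
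$(1+o(1))n_j$. Since $N_{j+1}/N_j\rightarrow1$, the use is $(1+o(1))n/r$,
and the time is polynomial.

For any $C$ we have $K^C(X\res n)\ge K^C(A\res n)-O(\sqrt n)$. So the
complexity hypothesis of Lemma \ref{seeded} holds whenever $\dim^C(A)>r$.
If $A$ is unpredictable, then $A/I$ is unpredictable relative to $X$. By
(a), $R$ is then random relative to $X$, and (i) follows.

For (ii), fix a null class and an oracle $C$ relative to which none of
its members is random. By Lemma \ref{sources}, almost surely
$\dim^C(A)>r$ and the law of $A/I$ given $X$ is a $\delta$-source. By
(b), almost surely all the $\Gamma_i(A/I)$ are random relative to
$C\oplus X$. Then so is $R$, which differs finitely from one of them. By
Lemma \ref{seeded}, $\Phi_r(A)$ is almost surely random relative to $C$,
and hence lies outside the given null class.
\end{proofof}

\begin{thebibliography}{99}

\bibitem{Bart} T. Bartoszy\'nski. On covering of real line by null sets.
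{\em Pacific J. Math.} 131:1--12, 1988.

\bibitem{BF} J. M. Barzdin and R. V. Freivalds. On the prediction of
general recursive functions. {\em Soviet Math. Dokl.} 13:1224--1228, 1972.

\bibitem{Bienvenu} L. Bienvenu. Kolmogorov-Loveland stochasticity and
Kolmogorov complexity. {\em Theory Comput. Syst.} 46:598--617, 2010.

\bibitem{DMOZ} D. Doron, D. Moshkovitz, J. Oh, and D. Zuckerman. Almost
Chor-Goldreich sources and adversarial random walks. In {\em Proc. 55th
STOC}, 2023.

\bibitem{DH} R. G. Downey and D. R. Hirschfeldt. {\em Algorithmic
Randomness and Complexity}. Springer, 2010.

\bibitem{GP} D. Gavinsky and P. Pudl\'ak. Santha-Vazirani sources,
deterministic condensers and very strong extractors. arXiv:1907.04640,
2019.

\bibitem{GUV} V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders
and randomness extractors from Parvaresh-Vardy codes. {\em J. ACM} 56(4),
2009.

\bibitem{Kautz} S. M. Kautz. Independence properties of algorithmically
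random sequences. arXiv:cs/0301013, 2003.

\bibitem{KW} B. Kjos-Hanssen and D. J. Webb. KL-randomness and effective
dimension under strong reducibility, arXiv:2104.13511, 2021; Strong
Medvedev reducibilities and the KL-randomness problem, arXiv:2204.13297,
2022.

\bibitem{LM} C. Liu and B. Meng. Separating Kolmogorov-Loveland
randomness from Martin-L\"of randomness. arXiv:2611.31004, 2026.

\bibitem{ML} P. Martin-L\"of. The definition of random sequences.
{\em Information and Control} 9:602--619, 1966.

\bibitem{Merkle} W. Merkle. The Kolmogorov-Loveland stochastic sequences
are not closed under selecting subsequences. {\em J. Symbolic Logic}
68:1362--1376, 2003.

\bibitem{MMNRS} W. Merkle, J. S. Miller, A. Nies, J. Reimann, and
F. Stephan. Kolmogorov-Loveland randomness and stochasticity. {\em Ann.
Pure Appl. Logic} 138:183--210, 2006.

\bibitem{Mises} R. von Mises. Grundlagen der Wahrscheinlichkeitsrechnung.
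{\em Math. Z.} 5:52--99, 1919.

\bibitem{NST} A. Nies, F. Stephan, and S. A. Terwijn. Randomness,
relativization and Turing degrees. {\em J. Symbolic Logic} 70:515--535,
2005.

\bibitem{Petrovic} T. Petrovi\'c. How far is Kolmogorov-Loveland
randomness from Martin-L\"of randomness? arXiv:2610.13585, 2026.

\bibitem{RVW} O. Reingold, S. Vadhan, and A. Wigderson. A note on
extracting randomness from Santha-Vazirani sources. Manuscript, 2004.

\bibitem{SV} M. Santha and U. V. Vazirani. Generating quasi-random
sequences from semi-random sources. {\em J. Comput. System Sci.}
33:75--87, 1986.

\bibitem{Shen} A. Kh. Shen. On relations between different algorithmic
definitions of randomness. {\em Soviet Math. Dokl.} 38:316--319, 1989.

\bibitem{Zuckerman} D. Zuckerman. Randomness-optimal oblivious sampling.
{\em Random Structures and Algorithms} 11:345--367, 1997.

\end{thebibliography}

\end{document}
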